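# Neural IDA-PBC under averaged residuals: sharp thresholds for plants with constant input directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which training losses of Neural Interconnection and Damping Assignment Passivity Based Control (Neural IDA-PBC) carry information about the plant. The stability analysis of this method assumes pointwise bounds on the matching error, whereas training only reduces an average. We consider plants with $n$ states and $m<n$ unconstrained inputs acting along constant directions. For smooth designs, we study the loss that integrates the $p$-th power of the matching error and of its derivatives up to order $k$. We call this loss *faithful* if it can tend to zero, along designs with common energy bounds and dissipation rate, only when all states near the target can be steered arbitrarily close to it. We prove three results: i) for convex energy functions, the loss is faithful if and only if $kp>m$ or $(k,p)=(m,1)$; ii) without convexity, the same holds with $n-1$ in place of $m$; iii) under the condition in i), two-sided bounds on the energy Hessian and a lower bound on the damping, a small loss makes the learned feedback practically stabilizing once enough damping is added. Below the first threshold, the loss can be driven to zero on every plant by changing only the interconnection matrix. For two or more inputs and networks of unrestricted width, this applies to the expected value of the Robust Neural IDA-PBC objective.

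*Key words:* Port-Hamiltonian systems; IDA-PBC; Input-convex neural networks; PINN; Sobolev losses.

## 1 Introduction

IDA-PBC stabilizes a nonlinear plant by turning it into a port-Hamiltonian system whose energy is minimal at the target [2]. The desired dynamics must agree with the plant in the unactuated directions, and this *matching equation* is usually hard to solve. Neural IDA-PBC [3] treats it with Physics-Informed Neural Networks (PINNs) [4]. Sanchez-Escalonilla, Zoboli and Jayawardhana [1] analyzed the resulting closed loop in the presence of a mismatch. They represent interconnection, damping and energy by separate networks, the last one being input-convex [5], and they penalize both the mismatch and, near the target, its Jacobian. Approximate matching has since been carried over to orbital stabilization [6].

The guarantees of [1] require inequalities to hold at every state. Training on random samples, however, controls only averages. It is therefore natural to ask what a small average mismatch proves, and whether the Jacobian penalty and the convex architecture affect the answer.

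Related questions have been studied for other equations. Pointwise residual bounds yield valid Lyapunov and control Lyapunov functions [7]. A vanishing training error does not imply convergence without further assumptions [8], and wrong solutions of Hamilton–Jacobi–Isaacs equations can hide their residual in thin layers [9]. The closest work is [10], which shows, for a class of second-order Hamilton–Jacobi–Bellman equations, that the exponent of an $L^p$ loss must grow linearly with the state dimension. These error analyses compare a network with a distinguished exact solution. The matching equation may have many solutions or none, so the first thing a loss has to detect is whether the control task is feasible. As for convexity, it is known to restrict the systems that a Lyapunov function can handle [11].

In this paper, we characterize the Sobolev losses that detect feasibility, for plants whose unconstrained inputs act along constant directions. This class contains all three benchmarks of [1]. For convex energies, the threshold is the number of inputs and does not depend on the number of states. In particular, the loss can certify the plant even when it gives no pointwise bound on the mismatch. Only bounds on the values of the energy and on its dissipation rate are needed, and no bound on derivatives of the networks is assumed. Without convexity, the threshold rises to $n-1$. To our knowledge, neither threshold has been identified before. All results concern the integrated loss, and we do not study sampling error or the behavior of the optimizer.

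Section 2 fixes the setting and defines faithful losses. Section 3 treats convex energies, first for the plant and then for the learned feedback. Section 4 removes convexity and states the complete characterization. Section 5 applies the results to the objective and benchmarks of [1].

## 2 Preliminaries

**Notations.** Smooth means $C^\infty$. We write $\|\cdot\|$ for Euclidean and induced norms, $B(x,r)$ for a closed ball, and $D^j\nu$ for the $j$-th derivative of $\nu$. Gradients, partial gradients and Hessians are denoted by $\nabla H$, $\nabla_zH$ and $\nabla^2H$. A class-$\mathcal K$ function is continuous, strictly increasing and zero at zero. Throughout, $k\ge0$ is an integer and $1\le p<\infty$. For a smooth compactly supported function $\nu$ on a Euclidean space, we set $\mathcal N(\nu):=\sum_{j=0}^k\int\|D^j\nu\|^p$. The letter $C$ denotes constants that may change from line to line.

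### 2.1 Plants and designs

We consider plants with state $x=(z,v)\in\mathbb R^d\times\mathbb R^m$, where $d,m\ge1$ and $n=d+m$, of the form
$$
\dot z=F(x),\qquad \dot v=F_a(x)+b(x)u. \tag{1}
$$
Here $F$ is smooth with $F(0)=0$, the maps $F_a,b$ are locally Lipschitz, and $b(x)$ is invertible. The target is the origin. A constant input matrix of full column rank takes this form after an orthogonal change of coordinates.

Inputs are piecewise continuous and have no amplitude bound. Hence, any continuous piecewise smooth path $v(\cdot)$ can be imposed.

The training domain $\mathcal X$ is compact and convex, with the origin in its interior. When studying solutions in $\mathcal X$, we cut $F$ off outside a neighborhood of $\mathcal X$. We may then assume that $F$ has compact support and $\|F\|,\|DF\|\le L$ for some $L\ge1$.

A *design* is a triple $\mathbf T=(J,R,H)$, smooth near $\mathcal X$, with $J=-J^\top$ and $R=R^\top\succ0$ on $\mathcal X$, $H(0)=0$, and $H>0$ on $\mathcal X\setminus\{0\}$. It is *convex* if $\nabla^2H\succ0$ on $\mathcal X$, as required in [1]. We write $\mathcal H_h:=\{x\in\mathcal X:H(x)\le h\}$. The desired dynamics and the mismatch are
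$$
f_d:=(J-R)\nabla H,\qquad \mu:=(I\ \ 0)f_d-F. \tag{2}
$$

As in [1], we allow $R$ to be replaced by $R+\sigma I$, with $\sigma\ge0$, after training. With $y:=\nabla_vH$, the IDA-PBC law then gives the closed loop
$$
\dot z=F(x),\qquad \dot v=(0\ \ I)f_d(x)-\sigma y(x). \tag{3}
$$

As for any control Lyapunov function [12], the decisive set is $\Sigma:=\{x\in\mathcal X:y(x)=0\}$, where the input does not affect $\dot H$. By (2),
$$
\nabla_zH^\top F=-\nabla H^\top R\,\nabla H-\nabla_zH^\top\mu\qquad\text{on }\Sigma. \tag{4}
$$

### 2.2 Averaged residuals

We study the losses
$$
\mathcal L_{k,p}(\mathbf T):=\sum_{j=0}^k\int_{\mathcal X}\|D^j\mu(x)\|^p\,dx. \tag{5}
$$

Some normalization is needed before a small loss can be informative. Indeed, controllable linear plants are dense among linear plants, and each has an exact quadratic design. Thus, the unrestricted infimum of (5) is zero for every linear plant.

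We therefore fix the performance that the designs promise. A *specification* $\mathbf S=(\underline\alpha,\overline\alpha,c)$ consists of two class-$\mathcal K$ functions and a rate $c>0$. A design *meets* $\mathbf S$ if
$$
\underline\alpha(\|x\|)\le H(x)\le\overline\alpha(\|x\|),\qquad \nabla H^\top R\,\nabla H\ge cH\qquad\text{on }\mathcal X. \tag{6}
$$
For a convex design with $H\ge a\|x\|^2$ and $R\succeq\rho I$, the last inequality holds with $c=\rho a$, because $H\le\nabla H^\top x$.

Let $r_{\mathcal X}:=\operatorname{dist}(0,\partial\mathcal X)$. Under (6), solutions of $\dot x=f_d(x)$ remain in $\mathcal X$ and converge to the origin from every point of the ball
$$
\mathcal B_{\mathbf S}:=\{x\in\mathcal X:\overline\alpha(\|x\|)<\underline\alpha(r_{\mathcal X})\}.
$$

**Definition 1.** Fix $n$ and $m$. The loss $\mathcal L_{k,p}$ is *faithful* over a class of designs if the following holds for every plant (1), domain $\mathcal X$ and specification $\mathbf S$. If the infimum of $\mathcal L_{k,p}$ over the designs of the class that meet $\mathbf S$ is zero, then the plant can be steered from every point of $\mathcal B_{\mathbf S}$ into every neighborhood of the origin without leaving $\mathcal X$.

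### 2.3 Sobolev inequalities

For an integer $\ell\ge1$, we say that $(k,p)$ *resolves dimension* $\ell$ if $kp>\ell$ or $(k,p)=(\ell,1)$. The following alternative is classical [13, 14]. We recall the construction in its second part, since we use it twice.

**Proposition 1.** *(i) If $(k,p)$ resolves dimension $\ell$, there is $C>0$ such that every smooth compactly supported $\nu$ on $\mathbb R^\ell$ satisfies*
$$
\sup\|\nu\|^p\le C\,\mathcal N(\nu). \tag{7}
$$
*(ii) Otherwise, there are smooth functions $\chi_\delta:\mathbb R^\ell\to[0,1]$, $0<\delta\le1/e$, equal to one on $B(0,\delta^2)$ and to zero outside $B(0,\delta)$, such that $\mathcal N(\chi_\delta)\to0$ as $\delta\to0$.*

*Proof.* Item (i) is the Sobolev embedding [13, Theorem 4.12]. For (ii), take a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Set $\chi_\delta(y):=\psi(\log\|y\|/\log\delta)$ and $\chi_\delta(0):=1$. For $j\ge1$, the derivative $D^j\chi_\delta$ is supported in $\delta^2\le\|y\|\le\delta$ and bounded by $C|\log\delta|^{-1}\|y\|^{-j}$. Hence, the $j$-th term of $\mathcal N(\chi_\delta)$ is $O(\delta^{\ell-jp})$ if $jp<\ell$, and $O(|\log\delta|^{1-p})$ if $jp=\ell$. By assumption, the latter case occurs only with $p>1$. ∎

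## 3 Convex energy functions

For a convex design, $\Sigma$ has codimension $m$, and (4) is the only restriction that a change of $J$ cannot remove. We first show that the whole mismatch can be pushed into a thin neighborhood of $\Sigma$.

**Proposition 2.** *Suppose that $(k,p)$ does not resolve dimension $m$. For every plant (1) and every convex design $(J,R,H)$, there are smooth skew-symmetric $J_\delta$ such that $\mathcal L_{k,p}(J_\delta,R,H)\to0$ as $\delta\to0$.*

*Proof.* Take $\chi_\delta$ from Proposition 1 with $\ell=m$, and define
$$
J_\delta:=J+\begin{pmatrix}0&N_\delta\\-N_\delta^\top&0\end{pmatrix},\qquad 
N_\delta:=-\big(1-\chi_\delta(y)\big)\frac{\mu\,y^\top}{\|y\|^2}, \tag{8}
$$
with $N_\delta=0$ where $y=0$. This matrix is smooth because it vanishes for $\|y\|\le\delta^2$. The new mismatch is $\mu+N_\delta y=\chi_\delta(y)\mu$.

By strict convexity, the map $x\mapsto(z,y(x))$ is injective on $\mathcal X$. Its Jacobian determinant $\det\nabla_v^2H$ has a positive minimum there. The product rule, the chain rule and a change of variables give $\mathcal L_{k,p}(J_\delta,R,H)\le C\mathcal N(\chi_\delta)$, with $C$ independent of $\delta$. ∎

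Since (6) does not involve $J$, this modification preserves every specification. Below the threshold, the infimum over $J$ therefore says nothing about the plant or about the energy.

The converse is more delicate. Along a sequence of designs, the energies may develop corners and $\Sigma$ may become arbitrarily steep or oscillatory. Moreover, for $kp<n$, a small loss allows arbitrarily large values of $\mu$. We need estimates that survive these degenerations. In what follows, $\mathcal Y$ is a fixed compact subset of the interior of $\mathcal X$.

**Proposition 3.** *Let a convex design meet $\mathbf S$, and suppose $\mathcal H_{\bar h}\subseteq\mathcal Y$ for some $\bar h>0$. Set $G:=\overline\alpha(\operatorname{diam}\mathcal X)/\operatorname{dist}(\mathcal Y,\partial\mathcal X)$. Then:*

*(i) $\|\nabla H\|\le G$ on $\mathcal Y$.*

*(ii) If $x\in\mathcal X$, $x'\in\mathbb R^n$ and $H(x)+G\|x'-x\|<\bar h$, then $x'\in\mathcal H_{\bar h}$ and $H(x')\le H(x)+G\|x'-x\|$.*

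*(iii) The set $\Sigma\cap\mathcal H_{\bar h}$ is the graph of a continuous map $v=\gamma(z)$, defined on the projection $\mathcal Z$ of $\mathcal H_{\bar h}$ onto $\mathbb R^d$.*

*Proof.* For (i), apply the tangent plane inequality between $x\in\mathcal Y$ and the point at distance $\operatorname{dist}(\mathcal Y,\partial\mathcal X)$ in the direction of $\nabla H(x)$. For (ii), the segment from $x$ to $x'$ can leave $\mathcal H_{\bar h}$ only at a point where $H=\bar h$. Integrating (i) along the segment excludes this and gives the bound.

For (iii), let $z\in\mathcal Z$. The minimum of $H(z,\cdot)$ over the corresponding slice of $\mathcal X$ is attained in $\mathcal H_{\bar h}$, hence at an interior point. By strict convexity, this is the only critical point on the slice. The resulting map has a compact graph and is therefore continuous. ∎

Next, we show that the mismatch is uniformly small on most of the $m$-dimensional surfaces defined by an implicit Euler step.

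**Proposition 4.** *Suppose that $(k,p)$ resolves dimension $m$. There is $C>0$, independent of the design, with the following property. For all $\tau\in[0,1/(2L)]$ and $r>0$, every ball of radius $r$ in $\mathbb R^d$ contains a point $w$ such that*
$$
\|\mu(x)\|^p\le Cr^{-d}\mathcal L_{k,p}\qquad\text{for all }x\in\mathcal Y\text{ with }z-\tau F(x)=w. \tag{9}
$$

*Proof.* Fix a smooth function $\omega$ that equals one on $\mathcal Y$ and is supported in the interior of $\mathcal X$. Since $\tau\|DF\|\le1/2$, the map $\Phi_\tau(x):=(z-\tau F(x),v)$ is a diffeomorphism of $\mathbb R^n$. The derivatives of $\Phi_\tau$ and $\Phi_\tau^{-1}$ of each positive order are bounded uniformly in $\tau$. Hence, $\nu:=(\omega\mu)\circ\Phi_\tau^{-1}$ satisfies $\mathcal N(\nu)\le C\mathcal L_{k,p}$. Applying (7) to $\nu(w,\cdot)$ and integrating in $w$ yields
$$
\int_{\mathbb R^d}\sup_v\|\nu(w,v)\|^p\,dw\le C\mathcal L_{k,p}.
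$$
Choose a point of the given ball where the integrand does not exceed its mean over that ball. ∎

We can now prove that the plant is able to achieve the promised energy decay, up to a power of the loss.

**Theorem 1.** *Suppose that $(k,p)$ resolves dimension $m$. Fix a plant (1), the sets $\mathcal X,\mathcal Y$, a specification $\mathbf S$, and levels $0<h<\bar h$. There are $C,s_0>0$, depending only on these data and on $(k,p)$, such that the following holds. Let a convex design meet $\mathbf S$ and satisfy*
$$
\mathcal H_{\bar h}\subseteq\mathcal Y,\qquad \mathcal L_{k,p}\le s^{p+2d}
$$
*for some $s\in(0,s_0]$. Then, for every $x^\circ\in\mathcal H_h$, there is an input whose solution from $x^\circ$ remains in $\mathcal H_{\bar h}$ and satisfies*
$$
H(x(t))\le e^{-ct}H(x^\circ)+Cs,\qquad\forall t\ge0. \tag{10}
$$

*Proof.* We construct an implicit Euler step that lowers the energy, follow it with the plant, and iterate. The number $s_0\le1/(2L)$ is decreased finitely many times.

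Fix $x_0=(z_0,v_0)\in\mathcal H_h$. Let $w\in B(z_0,s^2)$ be given by Proposition 4 with $\tau=s$ and $r=s^2$. By Proposition 3(ii), $(z,v_0)\in\mathcal H_{\bar h}$ for all $z\in B(w,sL)$. This ball is thus contained in $\mathcal Z$, and the continuous map $z\mapsto w+sF(z,\gamma(z))$ sends it into itself. Brouwer's theorem and (9) give a point $x_1=(z_1,v_1)\in\Sigma\cap\mathcal H_{\bar h}$ with
$$
z_1=w+sF(x_1),\qquad \|\mu(x_1)\|\le Cs. \tag{11}
$$

Set $\lambda:=\nabla_zH(x_1)$, so that $\nabla H(x_1)=(\lambda,0)$ and $\|\lambda\|\le G$. Convexity, (4), (6) and (11) imply
$$
\begin{aligned}
H(x_0)&\ge H(x_1)+\lambda^\top(z_0-z_1)\\
&=H(x_1)-s\lambda^\top F(x_1)+\lambda^\top(z_0-w)\\
&\ge(1+cs)H(x_1)-Cs^2.
\end{aligned}
$$
Since $(1+cs)^{-1}\le e^{-cs}+c^2s^2$ and $H(x_0)\le h$, we obtain
$$
H(x_1)\le e^{-cs}H(x_0)+Cs^2. \tag{12}
$$

Now start the plant at $x_0$. Move $v$ linearly from $v_0$ to $v_1$ during $[0,s^2]$, and hold it at $v_1$ during $[s^2,s]$. Both $z(t)$ and $z_1$ lie within $Cs$ of $z_0$. Thus, $x(t)$ lies within $Cs$ of the segment joining $x_0$ and $x_1$. On that segment, $H\le H(x_0)+Cs^2$ by convexity and (12). Proposition 3(ii) gives
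$$
x(t)\in\mathcal H_{\bar h},\qquad H(x(t))\le H(x_0)+Cs,\qquad t\in[0,s]. \tag{13}
$$

Moreover, (11) yields
$$
z(s)-z_1=z_0-w+\int_0^s\big[F(x(t))-F(x_1)\big]\,dt.
$$
The integrand is bounded by $2L$ on $[0,s^2]$ and by $Cs$ afterwards. Hence, $\|x(s)-x_1\|\le Cs^2$. By (12) and Proposition 3(ii),
$$
H(x(s))\le e^{-cs}H(x_0)+Cs^2.
$$

For small $s_0$, the right-hand side is at most $h$. The step can therefore be repeated indefinitely with the same constants, and
$$
H(x(js))\le e^{-cjs}H(x^\circ)+\frac{Cs^2}{1-e^{-cs}},\qquad j=0,1,2,\dots
$$
The last term is $O(s)$. Combining this estimate with (13) proves (10). ∎

Convex analysis and fixed point theorems are standard tools for constructing trajectories along which a function decreases [15]. Their use here is that they require no modulus of continuity. The step is implicit, so the tangent plane is taken at its end point and no Hessian appears. Brouwer's theorem then forces $\Sigma$, however irregular, to meet a surface on which the mismatch is small.

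Theorem 1 concerns the plant, and its input need not be the learned feedback. With bounds on the Hessian, we can also certify the learned feedback, after the damping adjustment of [1].

**Theorem 2.** *Suppose that $(k,p)$ resolves dimension $m$. Fix a plant (1), the sets $\mathcal X,\mathcal Y$, levels $0<h<\bar h$, and numbers $0<a\le\bar a$ and $\rho>0$. There are $C_1,s_0>0$, depending only on these data and on $(k,p)$, such that the following holds. Let a design satisfy $aI\preceq\nabla^2H\preceq\bar aI$ and $R\succeq\rho I$ on $\mathcal X$, together with*
$$
\mathcal H_{\bar h}\subseteq\mathcal Y,\qquad \mathcal L_{k,p}\le s^{p+d}
$$
*for some $s\in(0,s_0]$. Then there is $\sigma_0$, depending on the design and on $s$, such that for all $\sigma\ge\sigma_0$ the closed loop (3) satisfies*
$$
\dot H\le-\tfrac\rho2\|\nabla H\|^2\qquad\text{on }\mathcal D:=\{x\in\mathcal H_h:\|x\|\ge C_1s\}. \tag{14}
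$$
*In particular, $\mathcal H_h$ is forward invariant and its solutions satisfy $\limsup_{t\to\infty}\|x(t)\|\le C_1s\sqrt{\bar a/a}$.*

*Proof.* These designs meet a common specification, so Proposition 3 applies. Let $x=(z,v)\in\Sigma\cap\mathcal H_h$. Take $w\in B(z,s)$ from Proposition 4 with $\tau=0$ and $r=s$. For small $s_0$ we have $w\in\mathcal Z$, and $x':=(w,\gamma(w))$ satisfies $\|\mu(x')\|\le Cs$. Since $y$ vanishes at both points,
$$
a\|x-x'\|^2\le\big(\nabla_zH(x)-\nabla_zH(x')\big)^\top(z-w)\le\bar a\,s\,\|x-x'\|.
$$
Thus, $\|x-x'\|\le Cs$.

Define $\phi:=\nabla_zH^\top F+\rho\|\nabla H\|^2$. By (4), $\phi(x')\le Cs\|x'\|$. Since $F$ and $\nabla H$ vanish at the origin and have bounded derivatives, $\|\nabla\phi(\tilde x)\|\le C\|\tilde x\|$ for all $\tilde x\in\mathcal X$. It follows that $\phi(x)\le Cs(\|x\|+s)$. As $\|\nabla H(x)\|\ge a\|x\|$, a large enough $C_1$ ensures
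$$
\phi<\tfrac\rho2\|\nabla H\|^2\qquad\text{on }\Sigma\cap\mathcal D.
$$

Along (3), we have $\dot H+\frac\rho2\|\nabla H\|^2=\phi_0-\sigma\|y\|^2$, where $\phi_0$ is continuous and independent of $\sigma$. On $\Sigma\cap\mathcal D$, it satisfies $\phi_0=\phi-\frac\rho2\|\nabla H\|^2<0$. Hence, $\|y\|$ is bounded away from zero on the compact set $\{x\in\mathcal D:\phi_0\ge0\}$, and (14) holds for all large $\sigma$.

Finally, decrease $s_0$ so that $\bar aC_1^2s^2/2<h$. Every state with $\bar aC_1^2s^2/2\le H\le h$ belongs to $\mathcal D$. The last claim follows from (14) and $H\ge a\|x\|^2/2$. ∎

**Remark 1.** For $k=p=m=1$, the radius excluded in (14) is of order $\mathcal L_{1,1}^{1/n}$, and this exponent cannot be improved. Let $e_1$ be the first unit vector of $\mathbb R^d$, and take
$$
F=(v,-z_2,\dots,-z_d),\qquad H_0=\tfrac K2\|z\|^2+\tfrac12(v+z_1)^2.
$$
The mismatch vanishes for $R=I/K$ and the constant skew-symmetric $J$ with zero diagonal blocks and upper right block $(1+1/K)e_1$.

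Let $\varphi=\varphi_1(z)\varphi_2(v)$ have smooth compactly supported factors. We require $0\le\varphi_1\le1$, $\varphi_1=0$ near the origin, $\varphi_1(e_1)=1$, $\varphi_2'(0)=-1$ and $|\varphi_2''|\le1/2$. For a fixed large $K$, the energies $H_0(x)+r^2\varphi(x/r)$ have positive Hessian bounds independent of $r$. Their mismatch is $r(I\ \ 0)(J-R)\nabla\varphi(x/r)$, so $\mathcal L_{1,1}=O(r^n)$ as $r\to0$. At $(re_1,0)$, both $F$ and $y$ vanish. Thus, $\dot H=0$ there for every $\sigma$.

## 4 General energy functions

Without convexity, the desired dynamics can bring all solutions into a thin tube and use the mismatch to move along it. A faithful loss must then be able to detect curves. The following estimate from potential theory [14, 16] says when it does.

**Proposition 5.** *Suppose that $(k,p)$ resolves dimension $n-1$. There is $C>0$ such that, for every design and every $s>0$, the set $\{x\in\mathcal Y:\|\mu(x)\|\ge s\}$ is covered by finitely many closed balls whose diameters sum to at most $Cs^{-p}\mathcal L_{k,p}$.*

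*Proof.* Let $\nu:=\omega\mu$, with $\omega$ as in the proof of Proposition 4. Suppose first that $(k,p)=(n-1,1)$. Denote by $\Lambda(E)$ the infimum of the sum of the radii over all coverings of $E$ by open balls. Adams' inequality [16] states that every scalar $\varphi\in C_c^\infty(\mathbb R^n)$ satisfies
$$
\int_0^\infty\Lambda(\{|\varphi|>t\})\,dt\le C\int\|D^{n-1}\varphi\|.
$$
The claim follows by applying it to the components of $\nu$ and using compactness.

Suppose now that $kp>n-1$. Taylor's formula along rays, averaged over their directions, gives
$$
\|\nu(x)\|\le C\int\|D^k\nu(x')\|\,\|x-x'\|^{k-n}\,dx'.
$$
For $x\in\mathcal Y$, split the integral into annuli with radii $r_j=2^{-j}\operatorname{diam}\mathcal X$. Hölder's inequality yields
$$
\|\nu(x)\|\le C\sum_{j\ge0}r_j^{\,k-(n-1)/p}\Big(\frac1{r_j}\int_{B(x,r_j)}\|D^k\nu\|^p\Big)^{1/p}.
$$
The powers of $r_j$ are summable. Hence, each point of the set in the statement is the center of a ball, of some radius $r$, with $s^pr\le C\int_{B(x,r)}\|D^k\nu\|^p$. Extract a finite subcover. By Vitali's lemma, it has a disjoint subfamily whose triples still cover the set. Summing over this subfamily gives the bound. ∎

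**Proposition 6.** *If $(k,p)$ resolves dimension $n-1$, then $\mathcal L_{k,p}$ is faithful over all designs.*

*Proof.* Suppose the infimum in Definition 1 is zero. Fix $x^\circ\in\mathcal B_{\mathbf S}$ and $\epsilon>0$. Choose $r<r_{\mathcal X}$ and $T>0$ with
$$
\overline\alpha(\|x^\circ\|)<\underline\alpha(r),\qquad e^{-cT}\overline\alpha(\|x^\circ\|)\le\underline\alpha(\epsilon).
$$
For every design meeting $\mathbf S$, the solution $\bar x$ of $\dot x=f_d(x)$ from $x^\circ$ remains in $\mathcal Y:=B(0,r)$ and satisfies $\|\bar x(T)\|\le\epsilon$. Given $s>0$, select such a design for which the diameters in Proposition 5 sum to at most $s$.

We cut these balls out of the trajectory. At the first time $\bar x$ meets one of them, jump to the last time in $[0,T]$ at which it belongs to that same ball. Continue in the same way with the remaining balls. Each ball is used at most once, so the jumps have total length at most $s$. In the interior of the retained time intervals, $\|\mu(\bar x)\|<s$.

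Translate the retained arcs so that they join into a continuous, piecewise smooth path $\hat x=(\hat z,\hat v)$ starting at $x^\circ$. Its duration is some $T'\le T$. Each of its points is within $s$ of the corresponding point of $\bar x$. Hence, $\|\hat x(T')-\bar x(T)\|\le s$ and, except at finitely many times,
$$
\|\dot{\hat z}-F(\hat x)\|\le(1+L)s.
$$
Impose $v=\hat v$ on the plant. Grönwall's inequality gives $\|z-\hat z\|\le(1+L)Te^{LT}s$ on $[0,T']$. For small $s$, the solution remains in $\mathcal X$ and ends within $2\epsilon$ of the origin. ∎

To show that this condition is necessary, we need desired dynamics that reach an arbitrarily thin tube in bounded time and with bounded overshoot. We obtain them by regularizing Korobov's controllability function [17].

**Proposition 7.** *If $(k,p)$ does not resolve dimension $n-1$, then $\mathcal L_{k,p}$ is not faithful over all designs, even for linear plants.*

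*Proof.* Let $\mathcal X=B(0,1)$ and write $x=(z_1,\eta)$, with $\eta=(z_2,\dots,z_d,v)\in\mathbb R^{n-1}$. Consider the plant
$$
\dot z_1=0,\qquad\dot\eta=A\eta+Bu.
$$
The second equation stands for $\dot z_2=z_3,\dots,\dot z_d=v_1$, $\dot v=u$, and reduces to $\dot v=u$ if $d=1$. The pair $(A,B)$ is controllable and $A$ is nilpotent. Since $z_1$ cannot be moved, it suffices to find designs with a common specification and vanishing loss.

For $\theta>0$, define
$$
Q(\theta):=\int_0^\infty e^{-t/\theta}e^{-At}BB^\top e^{-A^\top t}\,dt\succ0,\qquad P(\theta):=Q(\theta)^{-1}.
$$
Integration by parts gives $AQ+QA^\top+Q/\theta=BB^\top$. For a vector $\zeta$, the function $q(t):=B^\top e^{-A^\top\theta t}\zeta$ is a polynomial of degree less than $n$, and
$$
\zeta^\top Q\zeta=\theta\int_0^\infty e^{-t}\|q\|^2dt,\qquad \theta\,\zeta^\top Q'\zeta=\theta\int_0^\infty te^{-t}\|q\|^2dt.
$$
Norms on such polynomials are equivalent. Thus, $0\preceq\theta Q'\preceq C_0Q$ with $C_0$ independent of $\theta$, and therefore $0\preceq-\theta P'\preceq C_0P$.

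For $\epsilon\in(0,1]$, let $V(\eta)\ge0$ solve
$$
V=\eta^\top P(V+\epsilon)\,\eta.
$$
The right-hand side is nonincreasing in $V$. Hence, the solution exists, is unique, and is smooth by the implicit function theorem. Moreover, $\nabla^2V(0)=2P(\epsilon)$.

For $\eta\ne0$ we have $V\lambda_{\min}(Q(V))\le\|\eta\|^2$. This gives $V\le\alpha_0(\|\eta\|)$ for a class-$\mathcal K$ function $\alpha_0$ independent of $\epsilon$. With $\bar V:=\alpha_0(1)$ and $a_0:=\lambda_{\min}(P(\bar V+1))$, we also have $V\ge a_0\|\eta\|^2$ on $\mathcal X$.

Take $\chi_\delta$ from Proposition 1 with $\ell=n-1$, and set $\epsilon:=\min\{1,a_0\delta^4\}$. On $\mathcal X$, the inequality $V\le\epsilon$ then implies $\chi_\delta(\eta)=1$. Define
$$
f_d(x):=\begin{pmatrix}-\chi_\delta(\eta)z_1\\ \big(A-BB^\top P(V+\epsilon)\big)\eta\end{pmatrix},\qquad H(x):=z_1^2e^{V}+V.
$$
Along $f_d$, with $\theta=V+\epsilon$, we have
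$$
(1-\eta^\top P'\eta)\,\dot V=-V/\theta-\|B^\top P\eta\|^2,\qquad 1\le1-\eta^\top P'\eta\le1+C_0.
$$
Thus, $\dot V\le-c_0V/(V+\epsilon)$ with $c_0:=1/(1+C_0)$. Considering separately $V\ge\epsilon$ and $V\le\epsilon$ shows that $\dot V-2\chi_\delta\le-c_0/2$. Consequently, on $\mathcal X$,
$$
\nabla H^\top f_d=z_1^2e^V(\dot V-2\chi_\delta)+\dot V\le-cH,\qquad c:=\frac{c_0}{\bar V+2}, \tag{15}
$$
and
$$
\min\{1,a_0\}\|x\|^2\le H\le e^{\bar V}\|x\|^2+\alpha_0(\|x\|).
$$
None of these bounds depends on $\delta$.

It remains to write $f_d$ in port-Hamiltonian form, which we do by a standard decomposition, cf. [2, 18]. Away from the origin and near it, respectively, set
$$
E_1:=\frac{f_d\nabla H^\top-\nabla Hf_d^\top+(\nabla H^\top f_d)I}{\|\nabla H\|^2},
$$
$$
E_0:=\Big(\int_0^1Df_d(tx)\,dt\Big)\Big(\int_0^1\nabla^2H(tx)\,dt\Big)^{-1}.
$$
Both matrices are smooth and map $\nabla H$ to $f_d$. By (15), the symmetric part of $E_1$ is negative definite. The quadratic terms of (15), together with $\nabla^2H(0)\succ0$, give the same property for $E_0$ near the origin. Joining $E_0$ and $E_1$ by a partition of unity yields smooth $J$ and $R\succ0$ with $f_d=(J-R)\nabla H$.

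These designs meet a common specification. Their mismatch is $-\chi_\delta(\eta)z_1e_1$, so $\mathcal L_{k,p}\le C\mathcal N(\chi_\delta)\to0$. ∎

We now collect the two thresholds.

**Theorem 3.** *Let $1\le m<n$, and consider plants of the form (1).*

*(i) The loss $\mathcal L_{k,p}$ is faithful over convex designs if and only if $kp>m$ or $(k,p)=(m,1)$.*

*(ii) It is faithful over all designs if and only if $kp>n-1$ or $(k,p)=(n-1,1)$.*

*Proof.* Item (ii) follows from Propositions 6 and 7. For necessity in (i), apply Proposition 2 to $F=0$, $J=0$, $R=I$ and $H=\|x\|^2/2$. The loss tends to zero under a fixed specification, although $z$ cannot be moved.

For sufficiency, let $x^\circ\in\mathcal B_{\mathbf S}\setminus\{0\}$ and $h:=\overline\alpha(\|x^\circ\|)$. Choose $r<r_{\mathcal X}$ with $\bar h:=\underline\alpha(r)>h$, and set $\mathcal Y:=B(0,r)$. Every design meeting $\mathbf S$ has $x^\circ\in\mathcal H_h$ and $\mathcal H_{\bar h}\subseteq\mathcal Y$. If the infimum of the loss is zero, Theorem 1 gives, for every small $s$, a solution in $\mathcal Y$ with $\underline\alpha(\|x(t)\|)\le e^{-ct}h+Cs$. Since $C$ is independent of $s$, the claim follows. ∎

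## 5 Consequences for the loss function design

### 5.1 The Robust Neural IDA-PBC objective

The objective of [1] depends on two scalars $\varepsilon,\kappa>0$. In our coordinates, it is a weighted sum of $\|\mu\|$ and $\|D\mu\|$ where $H<\varepsilon$. Elsewhere, it is a weighted sum of
$$
\max\{0,\|\mu\|-\kappa\|\nabla H\|\}\quad\text{and}\quad\max\{0,\kappa-\lambda_{\min}(R)\}.
$$
We consider its expected value $\mathcal E$ for bounded weights and a bounded sampling density on $\mathcal X$. If $R\succeq\kappa I$, then
$$
\mathcal E\le C\int_{\mathcal X}\|\mu\|+C\int_{\{H<\varepsilon\}}\|D\mu\|. \tag{16}
$$

**Proposition 8.** *Consider a plant (1) and a convex design with $R\succeq\kappa I$. Suppose either that $m\ge2$, or that $m=1$ and $\mu=0$ on $\mathcal H_\varepsilon$. Then the infimum of $\mathcal E$ over $J$, with $R$ and $H$ fixed, is zero. This remains true if the independent entries of $J$ are $\tanh$ networks of unrestricted width.*

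*Proof.* For $m\ge2$, combine (16) with Proposition 2 for $(k,p)=(1,1)$. For $m=1$, use that proposition with $(k,p)=(0,1)$, and note that $\chi_\delta(y)\mu$ still vanishes on $\mathcal H_\varepsilon$. Finally, $\tanh$ networks approximate any smooth function together with its first derivatives, uniformly on compact sets [19]. The right-hand side of (16) is continuous under such approximations of $J$. ∎

Proposition 8 does not contradict the stability results of [1], whose hypotheses are pointwise. It shows that a small expected objective does not establish those hypotheses. We do not claim that a given optimizer will find the designs (8).

### 5.2 Benchmarks

The table lists the exponents for which $\mathcal L_{1,p}$ is faithful in the dimensions of each benchmark of [1]. The last column gives the range in which the Sobolev embedding would bound $\mu$ pointwise.

| Benchmark | $(n,m)$ | Convex designs | All designs | Pointwise bound |
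|---|---|---|---|---|
| Mass-spring-damper | $(2,1)$ | $p\ge1$ | $p\ge1$ | $p>2$ |
| Cartpole | $(4,1)$ | $p\ge1$ | $p>3$ | $p>4$ |
| Double pendulum | $(4,2)$ | $p>2$ | $p>3$ | $p>4$ |

**Cartpole and mass-spring-damper.** With one input and a convex energy, the two residuals $\|\mu\|$ and $\|D\mu\|$ of [1] suffice, provided that they are averaged over all of $\mathcal X$. This holds for any number of states. Under the hypotheses of Theorem 2, the ultimate error for the cartpole is $O(\mathcal L_{1,1}^{1/4})$.

**Double pendulum.** Here even a mean squared Jacobian residual is insufficient, and the failure is visible in closed loop. With positions $z$, momenta $v$ and inertia matrix $M(z)$, we have $F=M(z)^{-1}v$. Thus, $\|F\|\le L_0\|v\|$ for some $L_0>0$.

Apply (8) to $J=0$, $R=\rho I$ and $H=\|x\|^2/2$, with $\rho\ge\kappa$. Both $\mathcal E$ and $\mathcal L_{1,2}$ tend to zero with $\delta$. The closed loop (3) has
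$$
\dot v=-\Big[\rho+\sigma+\big(1-\chi_\delta(v)\big)\frac{z^\top(\rho z+F)}{\|v\|^2}\Big]v.
$$

Take any initial state with $2L_0\|v(0)\|<\rho\|z(0)\|$. As long as $L_0\|v\|\le\rho\|z\|$, the bracket is at least $\rho$. Then
$$
\|v(t)\|\le e^{-\rho t}\|v(0)\|,\qquad\|z(t)-z(0)\|\le\frac{L_0\|v(0)\|}{\rho}<\frac{\|z(0)\|}2.
$$
These estimates imply $L_0\|v\|<\rho\|z\|$, so they hold for all $t\ge0$. On an open cone of initial states that does not depend on $\delta$, the pendulum never covers half of its distance to the target, whatever damping is added.

## 6 Conclusions

We characterized the faithful Sobolev losses for Neural IDA-PBC on plants with constant input directions and unconstrained inputs. The threshold is the number of inputs for convex energies, and $n-1$ in general. The input-convex architecture therefore reduces what has to be asked of the loss whenever $m<n-1$. For convex designs with a fixed specification, it suffices to average the $p$-th powers of the mismatch and of its Jacobian over the whole domain, with $p>m$, or with $p=1$ for a single input. Our guarantee for the learned feedback additionally uses Hessian and damping bounds, and enough extra damping. State-dependent input directions, input constraints and finite-sample estimates remain open.
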